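# Mixed constraints in optimal control: second-order conditions under an error bound

Claude

*Autonomous unpublished manuscript*

We derive second-order necessary conditions for a fixed-endpoint problem of Lagrange with mixed equality and inequality constraints and piecewise continuous controls. The usual full-rank assumption is replaced by a local error bound in the control variable. This bound alone yields a second-order inequality with a correction term. If the constraints also satisfy a compatibility condition where the active set changes, no correction is needed: for every critical variation, some multiplier makes the second variation nonnegative, without any normality assumption. If, moreover, the costate is unique and a curvature condition holds, each multiplier serves for all critical variations. The three conditions on the constraints follow from a constant rank hypothesis, and hence from full rank. For affine constraints with constant matrices and no implied restriction on the state, we determine exactly when the correction can be omitted for all data.

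*Keywords:* optimal control; mixed constraints; second-order necessary conditions; error bounds; constant rank.

## 1. Introduction

De Pinho & Rosenblueth (2007) obtained second-order conditions for problems with mixed constraints by eliminating the constraints with an implicit function theorem of Hestenes (1966). Their main result, Theorem 6.7, assumes that the control gradients of the active constraints are linearly independent. It states that a normal solution has a unique multiplier, whose second variation is nonnegative on the variations tangent to all the active constraints.

Under the same rank assumption, more is known. Milyutin & Osmolovskii (1998) and Osmolovskii (2012) treat the whole critical cone without normality, with a multiplier depending on the variation, and they also vary the discontinuities of the control. Páles & Zeidan (1994) impose full rank on the equalities only. Bonnans *et al.* (2014) treat inequalities under a condition of Mangasarian–Fromovitz type and a density hypothesis on the critical directions. When the Mangasarian–Fromovitz condition fails, a rule of Fritz John type may hold with both the cost multiplier and the costate equal to zero.

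First-order conditions have been established under much weaker qualifications, including error bounds and constant rank (Li & Ye, 2016; Andreani *et al.*, 2020; Moreira & de Oliveira, 2026). Such qualifications also give second-order conditions in finite dimensions (Andreani *et al.*, 2010, 2026; Mohammadi *et al.*, 2021). We know of no published counterpart for control problems with mixed constraints, and our purpose is to supply one.

Let $T=[t_0,t_1]$, $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$ and
$$\mathcal A=\{(t,x,u)\in T\times\mathbb R^n\times\mathbb R^m\mid \varphi_\alpha(t,x,u)\le0\ (\alpha\in R),\ \varphi_\beta(t,x,u)=0\ (\beta\in Q)\}.$$
Problem (P) is to minimize $I(x,u)=\int_TL(t,x(t),u(t))\,dt$ subject to

a. $x$ piecewise $C^1$ and $u$ piecewise continuous;

b. $\dot x=f(t,x,u)$, $x(t_0)=\xi_0$, $x(t_1)=\xi_1$;

c. $(t,x(t),u(t))\in\mathcal A$ for all $t\in T$.

Our basic hypothesis, (H1), bounds the distance from a control to the admissible controls by a multiple of the constraint violation, near the solution. It allows dependent equalities, opposite inequalities and cusps. We prove the following.

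- Under (H1), a second-order inequality holds for every variation that admits a *correction* in the sense of Definition 4.1 (Theorem 4.2). The cost multiplier and the costate do not both vanish.
- Under (H1) and a condition (H2) at the points where the active set changes, the uncorrected inequality holds on the whole critical cone. Nothing is assumed about the structure of the contact sets (Theorem 6.2(a)).
- If also a curvature condition (H3) holds and the costate is unique, every multiplier serves for the whole cone (Theorem 6.2(b)). This contains the theorem of de Pinho and Rosenblueth.
- Neither (H2) nor (H3) can be omitted (Theorem 6.5 and Example 6.7).

Without a rank condition there is no smooth parametrization of $\mathcal A$. We use instead the nearest-point map, which we show to be continuous. The resulting differential equation need not have unique solutions, so we solve it together with the endpoint conditions by Schauder's theorem. In this generality, the multiplier of the constraints is bounded and measurable rather than piecewise continuous.

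## 2. Multipliers and variations

Throughout, $L$, $f$, $\varphi$ and their first and second partial derivatives with respect to $(x,u)$ are continuous. Primes on these functions denote derivatives with respect to $(x,u)$, and $^*$ denotes transpose. Piecewise continuous functions are taken right-continuous on $[t_0,t_1)$ and continuous at $t_1$. Since $\mathcal A$ is closed, this is no restriction.

Fix a process $(x_0,u_0)$ satisfying (a)–(c). Put $\tilde x_0(t)=(t,x_0(t),u_0(t))$, and let $G\subset\mathcal A$ be the closure of $\tilde x_0(T)$. We write $\varphi[t]$ for $\varphi(\tilde x_0(t))$, and similarly for other functions. Derivatives without arguments are evaluated along this process. Let
$$\Gamma=\{c\in\mathbb R^q\mid c_\alpha\le0\ (\alpha\in R),\ c_\beta=0\ (\beta\in Q)\},\qquad \rho(c)=\operatorname{dist}(c,\Gamma).$$
The tangent and normal cones to $\Gamma$ at $\varphi[t]$ are
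$$\Gamma(t)=\{c\mid c_\alpha\le0\text{ if }\alpha\in R\text{ and }\varphi_\alpha[t]=0;\ c_\beta=0\ (\beta\in Q)\},$$
$$N(t)=\{\mu\mid\mu_\alpha\ge0,\ \mu_\alpha\varphi_\alpha[t]=0\ (\alpha\in R)\}.$$

We adjoin the cost to the state. Put $\mathbf f=(L,f)$. The *trajectory* of a control $u$ is the solution $\mathbf x=(x^0,x)$ of $\dot{\mathbf x}=\mathbf f(t,x,u)$, $\mathbf x(t_0)=(0,\xi_0)$. Let $\mathbf i=(1,0,\dots,0)\in\mathbb R^{1+n}$, and write $\mathbf a\preceq\mathbf b$ if $\mathbf b-\mathbf a$ is a nonnegative multiple of $\mathbf i$. Finally, let
$$H(t,x,u,p,\mu,\lambda_0)=\langle p,f(t,x,u)\rangle-\lambda_0L(t,x,u)-\langle\mu,\varphi(t,x,u)\rangle.$$

**DEFINITION 2.1** Let $\mathcal A(t,x)=\{u\mid(t,x,u)\in\mathcal A\}$. A point $a\in\mathcal A$ is *regular* if, for some $\kappa>0$,
$$\operatorname{dist}(u,\mathcal A(t,x))\le\kappa\,\rho(\varphi(t,x,u))\tag{2.1}$$
on a neighbourhood of $a$ in $T\times\mathbb R^n\times\mathbb R^m$.

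In parametric optimization this property is called Robinson stability (Gfrerer & Mordukhovich, 2017). Our basic hypothesis is:

**(H1)** Every point of $G$ is regular.

**DEFINITION 2.2**

- *Multipliers.* Let $\lambda_0\ge0$, let $p:T\to\mathbb R^n$ be Lipschitz and let $\mu\in L^\infty(T;\mathbb R^q)$. Put $\mathbf p=(-\lambda_0,p)$ and $\lambda=-\mathbf p(t_1)$. We call $(\lambda_0,p,\mu)$ a multiplier if $|\lambda|=1$ and

  i. $\mu(t)\in N(t)$ a.e.;

  ii. $\dot p=-H_x^*$ and $H_u=0$ a.e.;

  iii. $\langle\mathbf p(t),\mathbf f(t,x_0(t),u)-\mathbf f[t]\rangle\le0$ whenever $(t,x_0(t),u)$ is a regular point of $\mathcal A$.

- *Variations.* A variation is a pair $z=(y,v)$ with $v\in L^\infty(T;\mathbb R^m)$, where $\mathbf y=(y^0,y)$ solves $\dot{\mathbf y}=\mathbf f'z$, $\mathbf y(t_0)=0$. The *critical cone* $K$ consists of the variations with $\mathbf y(t_1)\preceq0$ and $\varphi'z(t)\in\Gamma(t)$ a.e.

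- *Second variation.* For a given multiplier, $J(z)=-\int_TH''(z,z)\,dt$.

- *Normality.* The process is normal if $p\equiv0$ whenever $(0,p,\mu)$ satisfies (ii), with $\mu\in L^\infty$ and $\mu_i(t)\varphi_i[t]=0$ a.e. for all $i$.

For a normal process, all multipliers have $\lambda_0>0$ and the same $p/\lambda_0$, and hence the same pair $(\lambda_0,p)$.

**NOTE 2.3** If $\dot p=-H_x^*$ and $\boldsymbol\eta=(\eta^0,\eta)$ satisfies $\dot{\boldsymbol\eta}=\mathbf f'(\eta,w)+\mathbf r$, then differentiation gives
$$\frac d{dt}\langle\mathbf p,\boldsymbol\eta\rangle=\langle\mu,\varphi'(\eta,w)\rangle+H_uw+\langle\mathbf p,\mathbf r\rangle.\tag{2.2}$$
Thus, for any multiplier and any variation,
$$\langle\lambda,\mathbf y(t_1)\rangle+\int_T\langle\mu,\varphi'z\rangle\,dt=0.\tag{2.3}$$
If $z\in K$, the first term and all the products $\mu_i\varphi_i'z$ are nonpositive. Hence $\mu_i\varphi_i'z=0$ a.e. for every $i$.

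## 3. Auxiliary results

The first lemma replaces the implicit function theorem. Its uniqueness argument is familiar from the theory of sets of positive reach (Federer, 1959).

**LEMMA 3.1** Let $G_0\subset\mathcal A$ be a compact set of regular points. There exist $\kappa>0$ and a relatively open set $V\supset G_0$ such that, for $(t,x,u)\in V$, the point $u$ has a unique nearest point $U(t,x,u)$ in $\mathcal A(t,x)$. The map $U$ is continuous, and $|U(t,x,u)-u|\le\kappa\rho(\varphi(t,x,u))$.

*Proof.* By compactness, (2.1) holds with a single $\kappa$ on the set $V_0$ of points within some distance $\delta>0$ of $G_0$. Let $c>0$ bound $\varphi_{uu}$ on $V_0$. Define $V$ by
$$\operatorname{dist}((t,x,u),G_0)<\delta/2,\qquad\kappa\rho(\varphi(t,x,u))<\min\{\delta/2,1/(\kappa c)\}.$$
For $(t,x,u)\in V$, the distance $d$ from $u$ to $\mathcal A(t,x)$ is finite and attained.

Suppose $\bar u+h$ and $\bar u-h$ are nearest points, with $h\ne0$. The segment joining them, taken at $(t,x)$, lies in $V_0$. Taylor's formula and the convexity of $\Gamma$ give $\rho(\varphi(t,x,\bar u))\le c|h|^2/2$. Hence
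$$d\le|u-\bar u|+\tfrac12\kappa c|h|^2=\sqrt{d^2-|h|^2}+\tfrac12\kappa c|h|^2\le d-\frac{|h|^2}{2d}+\tfrac12\kappa c|h|^2.$$
This contradicts $\kappa cd<1$.

Now let $(t_k,x_k,u_k)\to(t,x,u)$ in $V$, and put $\hat u=U(t,x,u)$. By (2.1), $\operatorname{dist}(\hat u,\mathcal A(t_k,x_k))\to0$. Therefore $\limsup|U(t_k,x_k,u_k)-u_k|\le|\hat u-u|$. Every cluster point of $U(t_k,x_k,u_k)$ is then a nearest point to $u$ in $\mathcal A(t,x)$, and so equals $\hat u$. ∎

We shall use the following minimax theorem (Fan, 1953). Let $\mathcal B$ be a compact convex subset of a Hausdorff topological vector space and $\Pi$ a convex set. If $\ell:\mathcal B\times\Pi\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_{\mathcal B}\inf_\Pi\ell=\inf_\Pi\max_{\mathcal B}\ell$.

The next result is the main tool. The idea of testing multipliers on almost admissible sequences goes back to Levitin *et al.* (1978).

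**PROPOSITION 3.2** Suppose $(x_0,u_0)$ solves (P) and (H1) holds. Let $\sigma_k\downarrow0$, and let $u_k$ be measurable controls with $\|u_k-u_0\|_\infty\to0$ and trajectories $\mathbf x_k$. Suppose that, for some $e_k\to e$ in $\mathbb R^{1+n}$ and $g\in L^\infty(T;\mathbb R^q)$,
$$\mathbf x_k(t_1)-\mathbf x_0(t_1)\preceq\sigma_ke_k,\qquad\int_T\rho\big(\varphi(t,x_k,u_k)-\sigma_kg\big)\,dt=o(\sigma_k).\tag{3.1}$$
Then some multiplier satisfies $\langle\lambda,e\rangle+\int_T\langle\mu,g\rangle\,dt\ge0$.

*Proof.* Mollifying $u_k-u_0$, with an error $o(\sigma_k)$ in $L^1$, preserves the hypotheses. We may therefore assume that $u_k$ is piecewise continuous.

Apply Lemma 3.1 to $G$. Choose $\delta_0>0$ so that the closure of the tube $|x-x_0(t)|\le\delta_0$, $|u-u_0(t)|\le\delta_0$ lies in $V$. Let $c>0$ be a Lipschitz constant for $\mathbf f$ and $\varphi$ in $(x,u)$ on this tube, and put
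$$M_0=\exp[c(1+\kappa c)(t_1-t_0)],\qquad M=c\kappa M_0.$$
Suppose that the conclusion is false.

*Step 1: a continuous family of perturbations.* Let $\mathcal P$ be the set of pairs $(\tau,u)$ such that $\tau\in(t_0,t_1)$ is a continuity point of $u_0$ and $(\tau,x_0(\tau),u)$ is regular. Put $\Delta(\tau,u)=\mathbf f(\tau,x_0(\tau),u)-\mathbf f[\tau]$.

Let $\Pi$ be the convex cone of triples $\pi=(w,s,\theta)$, where $w:T\to\mathbb R^m$ is continuous, $s\ge0$, and $\theta:\mathcal P\to[0,\infty)$ has finite support. To $\pi$ we associate the solution of
$$\boldsymbol\eta(t)=\int_{t_0}^t\mathbf f'(\eta,w)+\sum_{(\tau,u)\in\mathcal P,\ \tau<t}\theta(\tau,u)\Delta(\tau,u).$$
Let $\mathcal B$ be the weak* compact convex set of all $\mu\in L^\infty$ with $\mu(t)\in N(t)$ and $|\mu(t)|\le M$ a.e. For a unit vector $\lambda\in\mathbb R^{1+n}$, define
$$\ell(\mu,\pi)=\langle\lambda,e+\boldsymbol\eta(t_1)+s\mathbf i\rangle+\int_T\langle\mu,g+\varphi'(\eta,w)\rangle\,dt.$$
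Let $\mathbf p=(-\lambda_0,p)$ be determined by $\dot p=-H_x^*$ and $\mathbf p(t_1)=-\lambda$. By (2.2),
$$\ell(\mu,\pi)=\langle\lambda,e\rangle+\int_T\langle\mu,g\rangle\,dt+s\lambda_0-\int_TH_uw\,dt-\sum\theta(\tau,u)\langle\mathbf p(\tau),\Delta(\tau,u)\rangle.$$

The infimum over $\pi$ is $-\infty$ unless $\lambda_0\ge0$, $H_u=0$ and (iii) holds on $\mathcal P$. In that case (iii) holds at the remaining times too. Indeed, if $(t,x_0(t),u)$ is regular, then $(\tau,x_0(\tau),U(\tau,x_0(\tau),u))$ is regular for $\tau$ near $t$, and we can take a one-sided limit. So $(\lambda_0,p,\mu)$ is a multiplier, and the infimum is negative by our supposition.

The minimax theorem now gives, for each unit $\lambda$, some $\pi$ with
$$\Psi(\lambda,\pi):=\max_{\mu\in\mathcal B}\ell(\mu,\pi)=\langle\lambda,e+\boldsymbol\eta(t_1)+s\mathbf i\rangle+M\int_T\operatorname{dist}\big(g+\varphi'(\eta,w),\Gamma(t)\big)\,dt<0.$$
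The function $\Psi$ is continuous in $\lambda$ and convex in $\pi$. A finite partition of unity on the sphere yields $\gamma>0$ and a continuous map $\lambda\mapsto\pi(\lambda)$, with values in the convex hull of finitely many elements of $\Pi$, such that
$$\Psi(\lambda,\pi(\lambda))\le-2\gamma\qquad(|\lambda|=1).\tag{3.2}$$
Extend $\pi$ to the closed unit ball $\mathbb B$ by positive homogeneity. Only finitely many pairs $(\tau_j,u^j)\in\mathcal P$ occur. Denote the components of $\pi(\lambda)$ by $w(\cdot,\lambda)$, $s(\lambda)$ and $\theta_j(\lambda)$.

*Step 2: a fixed point.* For large $k$ and $\lambda\in\mathbb B$, take disjoint half-open intervals $E_j$ of lengths $\sigma_k\theta_j(\lambda)$. Those with the same $\tau_j$ are placed consecutively, in a fixed order, starting at $\tau_j$. Let $E=\bigcup E_j$ and
$$\bar u(t)=u^j\quad(t\in E_j),\qquad\bar u(t)=u_k(t)+\sigma_kw(t,\lambda)\quad(t\notin E).$$
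Apply Lemma 3.1 also at the points $(\tau_j,x_0(\tau_j),u^j)$. We obtain $\delta\in(0,\delta_0]$ such that, for large $k$, all points $(t,x,\bar u(t))$ with $|x-x_0(t)|\le\delta$ lie in a fixed compact set on which $U$ is continuous.

Given $\mathbf x\in C(T;\mathbb R^{1+n})$, let $\check x(t)$ be the projection of $x(t)$ on the closed ball of radius $\delta$ about $x_0(t)$. Define
$$u(t)=U(t,\check x(t),\bar u(t)),\qquad\mathbf x^+(t)=(0,\xi_0)+\int_{t_0}^t\mathbf f(\tau,\check x,u)\,d\tau,$$
$$\mathbf d=\sigma_k^{-1}\big(\mathbf x^+(t_1)-\mathbf x_k(t_1)\big)+e_k+(s(\lambda)+\gamma)\mathbf i,$$
and let $\lambda^+$ be the projection of $\lambda+\mathbf d$ on $\mathbb B$.

The map $(\mathbf x,\lambda)\mapsto(\mathbf x^+,\lambda^+)$ is continuous by dominated convergence. Its range is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point $(\mathbf x,\lambda_k)$, at which
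$$\text{either}\quad\mathbf d=0,\qquad\text{or}\quad|\lambda_k|=1\ \text{ and }\ \langle\lambda_k,\mathbf d\rangle>0.\tag{3.3}$$
From now on, $\mathbf x$, $u$, $\bar u$, $E$ and $\mathbf d$ refer to this fixed point and depend on $k$. Passing to a subsequence, let $\lambda_k\to\bar\lambda$, and let $w$ and $\boldsymbol\eta$ correspond to $\pi(\bar\lambda)$.

*Step 3: estimates.* Let $\bar{\mathbf x}$ be the trajectory of $\bar u$. By Gronwall's inequality, $\boldsymbol\eta_k=\sigma_k^{-1}(\bar{\mathbf x}-\mathbf x_k)$ is uniformly bounded. Its derivative equals $\mathbf f'(\eta_k,w)+o(1)$ outside $E$ and $\sigma_k^{-1}(\Delta(\tau_j,u^j)+o(1))$ on $E_j$, with uniform remainders. Hence $\boldsymbol\eta_k(t)\to\boldsymbol\eta(t)$ for every $t$ other than the $\tau_j$.

Outside $E$ we can therefore write
$$\varphi(t,\bar x,\bar u)=[\varphi(t,x_k,u_k)-\sigma_kg]+\sigma_kb_k,$$
where $b_k$ is uniformly bounded and converges a.e. to $b=g+\varphi'(\eta,w)$. Let $c_k(t)$ be the projection of the bracket on $\Gamma$. Then $c_k(t)\to\varphi[t]$ a.e., so that $c_k(t)+\sigma_k\hat b\in\Gamma$ for each fixed $\hat b\in\Gamma(t)$ and all large $k$. Thus $\sigma_k^{-1}\rho(c_k+\sigma_kb_k)$ is bounded by $|b_k|$, and its upper limit is at most $\operatorname{dist}(b,\Gamma(t))$. By (3.1) and Fatou's lemma,
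$$\limsup_{k\to\infty}\ \sigma_k^{-1}\int_{T\setminus E}\rho(\varphi(t,\bar x,\bar u))\,dt\le\int_T\operatorname{dist}(b,\Gamma(t))\,dt.\tag{3.4}$$

For large $k$ we have $|\check x-\bar x|\le|x-\bar x|$. Outside $E$, Lemma 3.1 then gives
$$|u-\bar u|\le\kappa\rho(\varphi(t,\bar x,\bar u))+\kappa c|x-\bar x|.$$
By Gronwall's inequality,
$$\|\mathbf x-\bar{\mathbf x}\|_\infty\le M\int_{T\setminus E}\rho(\varphi(t,\bar x,\bar u))\,dt+M_0\int_E|\dot{\mathbf x}-\dot{\bar{\mathbf x}}|\,dt.\tag{3.5}$$
The right-hand side is $O(\sigma_k)$. Hence $x\to x_0$ uniformly, and $\check x=x$ for large $k$. The continuity of $U$ now shows that $u-u^j\to0$ uniformly on $E_j$, so the last integral in (3.5) is $o(\sigma_k)$.

For large $k$, the control $u$ is piecewise continuous, and $(x,u)$ satisfies all the constraints of (P) except possibly the one at $t_1$. If $\mathbf d=0$, then (3.1) gives $\mathbf x(t_1)\preceq\mathbf x_0(t_1)-\sigma_k\gamma\mathbf i$, contradicting optimality. So the second alternative in (3.3) holds, and $|\bar\lambda|=1$. But (3.2), (3.4) and (3.5) give
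$$0\le\limsup_{k\to\infty}\langle\lambda_k,\mathbf d\rangle\le\Psi(\bar\lambda,\pi(\bar\lambda))+\gamma\le-\gamma,$$
a contradiction. ∎

## 4. Constraints with an error bound

A critical variation may violate an inequality at times when that inequality is almost active. Removing the violation can have a cost of second order. This is a form of the envelope-like effect of Kawasaki (1988), and we record it using first-order data only.

**DEFINITION 4.1** A pair $(e,g)\in\mathbb R^{1+n}\times L^\infty(T;\mathbb R^q)$ is a *correction* for a variation $z$ if there exist $\epsilon_k\downarrow0$ and variations $z_k$, bounded in $L^\infty$ and converging to $z$ in $L^1$, such that
$$\mathbf y_k(t_1)\preceq\tfrac12\epsilon_ke+o(\epsilon_k),\qquad\int_T\rho\big(\varphi[t]+\epsilon_k\varphi'z_k-\tfrac12\epsilon_k^2g\big)\,dt=o(\epsilon_k^2).$$

In particular, $(0,0)$ is a correction for every $z\in K$ such that $\varphi[t]+\epsilon\varphi'z\in\Gamma$ a.e. for some $\epsilon>0$.

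**THEOREM 4.2** Suppose $(x_0,u_0)$ solves (P) and (H1) holds. Then multipliers exist. For every variation $z$ and every correction $(e,g)$ for $z$, some multiplier satisfies
$$J(z)+\langle\lambda,e\rangle+\int_T\langle\mu,g\rangle\,dt\ge0.\tag{4.1}$$

*Proof.* Put $u_k=u_0+\epsilon_kv_k$ and $\sigma_k=\epsilon_k^2/2$. Let $\mathbf h=(h^0,h)$ solve
$$\dot{\mathbf h}=\mathbf f_xh+\mathbf f''(z,z),\qquad\mathbf h(t_0)=0,$$
and let $g_0=\varphi_xh+\varphi''(z,z)$. The $z_k$ are bounded and converge to $z$ in $L^2$. Taylor's formula and Gronwall's inequality therefore give
$$\begin{aligned}\mathbf x_k&=\mathbf x_0+\epsilon_k\mathbf y_k+\sigma_k\mathbf h+o(\sigma_k)&&\text{uniformly},\\ \varphi(t,x_k,u_k)&=\varphi[t]+\epsilon_k\varphi'z_k+\sigma_kg_0+o(\sigma_k)&&\text{in }L^1.\end{aligned}\tag{4.2}$$
So Proposition 3.2 applies to the pair $(e+\mathbf h(t_1),\,g+g_0)$. By (2.2), every multiplier satisfies
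$$\langle\lambda,\mathbf h(t_1)\rangle+\int_T\langle\mu,g_0\rangle\,dt=J(z),$$
and (4.1) follows. Taking $z=0$ and $(e,g)=(0,0)$ proves the existence of multipliers. ∎

**NOTE 4.3** There is a directional converse. Suppose that processes satisfying (a)–(c) have controls $u_0+\epsilon_kv_k$ and costs at most $I(x_0,u_0)+o(\epsilon_k^2)$, where $\epsilon_k\downarrow0$ and the $v_k$ are uniformly bounded and converge to $v$ in $L^1$. By (4.2), $(-\mathbf h(t_1),-g_0)$ is a correction for $z=(y,v)$. For this correction, the left-hand side of (4.1) vanishes for every multiplier. Thus no such processes exist if $z$ has no correction, or if (4.1) can be satisfied strictly for each of its corrections.

## 5. Rank conditions

For $a\in\mathcal A$, let $S(a)=\{i\mid\varphi_i(a)=0\}$. Call $a\in G$ a *junction point* if $S$ is not constant on any neighbourhood of $a$ in $G$. We shall use two further hypotheses.

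**(H2)** For each junction point $a$, there exist a constant $c$ and a bounded measurable $m\times n$ matrix function $F$ such that
$$|\varphi_{ix}[t]+\varphi_{iu}[t]F(t)|\le c\,|\varphi_i[t]|\qquad(i=1,\dots,q)$$
for almost every $t$ with $\tilde x_0(t)$ in some neighbourhood of $a$.

**(H3)** For almost every $t$, we have $\langle\nu,\varphi''[t](z,z)\rangle=0$ whenever $\nu\in\mathbb R^q$ and $z\in\mathbb R^{n+m}$ satisfy
$$\nu^*\varphi'[t]=0,\qquad\varphi'[t]z\in\Gamma(t),\qquad\nu_i\varphi_i[t]=\nu_i\varphi_i'[t]z=0\quad(i=1,\dots,q).$$

For a set $S$ of indices, write $\varphi_S=(\varphi_i)_{i\in S}$. Say that the *constant rank condition* holds at $a\in\mathcal A$ if $\varphi$ is $C^2$ in $(t,x,u)$ near $a$ and, whenever $Q\subset S\subset S(a)$,
$$\operatorname{rank}\frac{\partial\varphi_S}{\partial(t,x,u)}=\operatorname{rank}\frac{\partial\varphi_S}{\partial u}(a)\quad\text{on a neighbourhood of }a.$$
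For $C^2$ constraints, this holds if the gradients $\varphi_{iu}(a)$, $i\in S(a)$, are linearly independent.

**PROPOSITION 5.1** A point at which the constant rank condition holds is regular. If the condition holds at every point of $G$, then (H1), (H2) and (H3) hold.

*Proof.* Given $S$ as above, choose $B\subset S$ so that the $\varphi_{iu}(a)$ with $i\in B$ form a basis for the span of those with $i\in S$. Then $t$, $x$, $\varphi_B$ and suitable components of $u$ are local coordinates near $a$. The rank condition shows that
$$\varphi_S=\psi(\varphi_B)\quad\text{near }a,\qquad\psi\in C^2,\quad\psi(0)=0.\tag{5.1}$$
In particular, near $a$, the system $\varphi_S=0$ can be solved by moving $u$ a distance $O(|\varphi_S|)$, with $(t,x)$ fixed.

To prove regularity, start from a point $(t,x,u)$ near $a$. Let $S$ consist of $Q$ and the violated inequalities, and solve $\varphi_S=0$ in this way. Any newly violated inequality is violated by at most a constant times the length of that step. Add these inequalities to $S$ and repeat. Constraints inactive at $a$ remain inactive. After at most $r+1$ steps, each of length $O(\rho(\varphi(t,x,u)))$, we reach $\mathcal A(t,x)$.

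For (H2), take $S=S(a)$ and $F=-\varphi_{Bu}^*(\varphi_{Bu}\varphi_{Bu}^*)^{-1}\varphi_{Bx}$, with $F=0$ if $B$ is empty. By (5.1), $\varphi_{Sx}+\varphi_{Su}F=0$. The other $|\varphi_i|$ are bounded away from zero near $a$.

For (H3), take $a=\tilde x_0(t)$ and $S=Q\cup\{i\mid\nu_i\ne0\}$. Then $\varphi_B'z=0$. Also $\nu_S^*\psi'(0)\varphi_B'=0$, which forces $\nu_S^*\psi'(0)=0$. Differentiating (5.1) twice gives $\langle\nu,\varphi''(z,z)\rangle=0$. ∎

**NOTE 5.2** Each hypothesis also holds in situations where the rank is not constant.

- (H1) holds under the Mangasarian–Fromovitz condition in $u$ at each point of $G$ (Robinson, 1976). This requires the $\varphi_{\beta u}$, $\beta\in Q$, to be independent, and some $v$ annihilated by them to satisfy $\varphi_{\alpha u}v<0$ for all active $\alpha\in R$.
- (H2) holds if $\varphi$ does not depend on $x$, or if there are no junction points.
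- (H3) holds if $\varphi$ is affine in $(x,u)$.

## 6. The critical cone

We first show that (H2) makes corrections unnecessary. This is a density statement of the kind used in the theory of polyhedric sets (compare Wachsmuth, 2019).

**LEMMA 6.1** If (H2) holds, then $(0,0)$ is a correction for every $z\in K$.

*Proof.* By compactness, $T$ can be divided into finitely many intervals, on each of which $u_0$ extends continuously to the closure and one of the following holds:

1. the active set is constant on the closure;
2. the inequalities in (H2) hold a.e. for some $F$ and $c$.

On intervals of the first kind we leave $z$ unchanged. The inactive constraints are bounded away from zero there, so $\varphi[t]+\epsilon\varphi'z\in\Gamma$ for small $\epsilon>0$.

Let $T'$ be an interval of the second kind, and put $w=v-Fy$. Then
$$\dot{\mathbf y}=(\mathbf f_x+\mathbf f_uF)y+\mathbf f_uw,$$
and $\varphi_i'z=\varphi_{iu}w$ wherever $\varphi_i[t]=0$. Suppose we replace $w$ by $\chi w$, with $\chi$ bounded and scalar, and keep the value of $\mathbf y$ at the left end of $T'$. By variation of constants, its value at the right end changes by $\int_{T'}(\chi-1)\psi\,dt$, for a fixed $\psi\in L^\infty(T';\mathbb R^{1+n})$.

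Define
$$T_k=\{t\in T'\mid-1/k<\varphi_\alpha[t]<0\text{ for some }\alpha\in R\},\qquad W_k=\Big\{\int_{T'\setminus T_k}\vartheta\psi\,dt\ \Big|\ \vartheta\in L^\infty(T')\Big\}.$$
The sets $T_k$ decrease to the empty set. The subspaces $W_k\subset\mathbb R^{1+n}$ increase, so they equal some $W_{k_0}$ for $k\ge k_0$. Being closed, $W_{k_0}$ contains $\int_{T'}\vartheta\psi\,dt$ for every bounded $\vartheta$.

Since $\int_{T_k}\psi\,dt\to0$, a linear right inverse on $W_{k_0}$ provides functions $\vartheta_k$, vanishing on $T_{k_0}$, such that
$$\int_{T'}\vartheta_k\psi\,dt=\int_{T_k}\psi\,dt,\qquad\|\vartheta_k\|_\infty\to0.$$
Put $\chi_k=1_{T'\setminus T_k}+\vartheta_k$. For large $k$, this function is nonnegative, vanishes on $T_k$, and leaves the value of $\mathbf y$ at the right end unchanged. Let $\mathbf y_k$ be the corresponding solution and $v_k=Fy_k+\chi_kw$. Then
$$\varphi_i[t]+\epsilon\varphi_i'z_k=\varphi_i[t]+\epsilon\,O(|\varphi_i[t]|)+\epsilon\chi_k\varphi_{iu}w.$$
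Consider separately the cases $\varphi_i[t]=0$, $-1/k<\varphi_i[t]<0$ and $\varphi_i[t]\le-1/k$. They show that $\varphi[t]+\epsilon\varphi'z_k\in\Gamma$ a.e. on $T'$ once $\epsilon>0$ is small enough, depending on $k$.

The pieces join to form variations $z_k$ with $\mathbf y_k(t_1)=\mathbf y(t_1)\preceq0$. They are uniformly bounded and converge to $z$ in $L^1$. Choosing $\epsilon_k\downarrow0$ sufficiently fast completes the proof. ∎

We can now state the main result.

**THEOREM 6.2** Suppose $(x_0,u_0)$ solves (P), and (H1) and (H2) hold.

a. For every $z\in K$, some multiplier satisfies $J(z)\ge0$.

b. Suppose also that (H3) holds and that all multipliers have the same pair $(\lambda_0,p)$, as they do if $(x_0,u_0)$ is normal. Then every multiplier satisfies $J(z)\ge0$ for all $z\in K$.

*Proof.* Part (a) follows from Theorem 4.2 and Lemma 6.1.

For (b), let $(\lambda_0,p,\mu)$ be any multiplier and let $z\in K$. Let $(\lambda_0,p,\hat\mu)$ be the multiplier given by (a), and put $\nu=\mu-\hat\mu$. Definition 2.2 gives $\nu^*\varphi'=0$ and $\nu_i\varphi_i[t]=0$ a.e., and Note 2.3 gives $\nu_i\varphi_i'z=0$ a.e. The two second variations differ by $\int_T\langle\nu,\varphi''(z,z)\rangle\,dt$, which vanishes by (H3). ∎

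**NOTE 6.3** Theorem 6.7 of de Pinho & Rosenblueth (2007) is a special case. Under their rank assumption, Proposition 5.1 gives (H1)–(H3). On each interval of a suitable finite partition, $\mu$ is supported in a fixed set $S$ with $\varphi_{Su}$ of full row rank. The equation $H_u=0$ then determines $\mu$ from $(\lambda_0,p)$ and shows that it is piecewise continuous. Their notion of normality therefore agrees with ours, and it gives a unique multiplier, with $\lambda_0>0$. Finally, their admissible variations satisfy $y(t_1)=0$ and $\varphi_i'z=0$ for all active $i$. By (2.3), they belong to $K$.

**REMARK 6.4** Suppose the data are $C^2$ on $\mathbb R\times\mathbb R^n\times\mathbb R^m$, and the constant rank condition holds at the points of $G$ with neighbourhoods taken in that space. Add a state $\tau$ and a control $s$, with $\dot\tau=\exp s$ and $\tau(t_i)=t_i$ for $i=0,1$. Replace $t$ by $\tau$ in the data, and multiply $L$ and $f$ by $\exp s$. This classical change of time preserves optimality and the constant rank condition. Theorem 6.2(a), applied to the new problem, then covers variations that move the discontinuities of $u_0$.

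We next show that (H2) cannot be omitted. Let $C$ and $D$ be constant matrices such that
$$\nu^*D=0,\quad\nu_\alpha\ge0\ (\alpha\in R)\quad\Longrightarrow\quad\nu^*C=0.\tag{6.1}$$
This says that the constraints below imply no restriction on the state alone. Consider all problems (P) with
$$\varphi(t,x,u)=Cx+Du-b(t),$$
where $b$ is continuous. We allow further control variables that do not enter $\varphi$.

**THEOREM 6.5** Assume (6.1). Then (H1) and (H3) hold at every solution of these problems. The conclusion of Theorem 6.2(a) holds at every such solution if and only if $\operatorname{Im}C\subset\operatorname{Im}D$. If this inclusion fails, the conclusion fails at a normal solution of a problem with $C^2$ data.

*Proof.* By (6.1) and Farkas' lemma, for every $y$ there is a $v$ with $Cy+Dv\in\Gamma$. So all the sets $\mathcal A(t,x)$ are nonempty as soon as (P) has a solution. Hoffman's (1952) bound for consistent linear systems gives (2.1), with $\kappa$ depending only on $D$. Condition (H3) is trivial. If $\operatorname{Im}C\subset\operatorname{Im}D$, then $C+DF=0$ for some $F$, so (H2) holds and Theorem 6.2 applies.

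Suppose the inclusion fails. Among the vectors $\nu$ with $\nu^*D=0$ and $\nu^*C\ne0$, choose one with the fewest nonzero components in $R$. By (6.1), both sets $S^\pm=\{\alpha\in R\mid\pm\nu_\alpha>0\}$ are nonempty. By minimality, for either sign,
$$\mu^*D=0,\quad\mu\text{ supported in }S^\pm\cup Q\quad\Longrightarrow\quad\mu^*C=0.\tag{6.2}$$
Hence there are matrices $F^\pm$ such that the rows of $C+DF^\pm$ indexed by $S^\pm\cup Q$ vanish. Write $\nu=\mu^+-\mu^-$, with $\mu^\pm$ supported in $S^\pm\cup Q$, and put $\bar\mu=(\mu^++\mu^-)/2$.

Take $T=[-2,2]$ and $\xi_0=\xi_1=0$. Let $b_\alpha(t)=\max\{\mp t,0\}^3$ for $\alpha\in S^\pm$. Let $b_\alpha=1$ for the other inequalities, and $b_\beta=0$ for the equalities. Let $\zeta\ge0$ be smooth and vanish exactly on $[-1,1]$. Let $\omega\ge0$ be smooth, even and supported in $[-1,1]$, with $\omega(0)>0$ and $\int\omega=1$. With an additional control $\hat u\in\mathbb R^n$ and with $s=\langle\nu,Cx\rangle$, set
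$$f=\zeta(t)\hat u,\qquad L=-\omega(t)\Big[\langle\bar\mu,Cx+Du\rangle+\frac{\gamma s^2}{1+s^2}\Big].$$

Along any process satisfying the constraints, $s$ is constant on $[-1,1]$ and, for both signs,
$$-\langle\bar\mu,Cx+Du\rangle\ge\pm s/2-\langle\mu^\pm,b(t)\rangle.$$
Take the larger bound at each $t$ and use the evenness of $\omega$. For some constant $c>0$, we obtain
$$I\ge\int_0^1\omega(t)\max\{|s|-ct^3,0\}\,dt-\frac{\gamma s^2}{1+s^2}.$$
The integral increases with $|s|$ and has order $|s|^{4/3}$ near zero. So, for small $\gamma>0$, the zero process is a solution.

For $\pm t>0$, the active set of this solution is $S^\pm\cup Q$. In the homogeneous adjoint system, (6.2) gives $\dot p=0$, while $H_{\hat u}=0$ gives $\zeta p=0$. The solution is therefore normal. The equation $\zeta p=0$ also shows that every multiplier has $p(2)=0$ and $\lambda_0=1$.

Choose $h$ with $\langle\nu,Ch\rangle=1$. Use the additional control to obtain a variation with $y=h$ on $[-1,1]$ and $y(\pm2)=0$, and put $v=F^\pm y$ for $\pm t>0$. Then $L'z=\pm\omega(t)/2$ for $\pm t>0$, so $y^0(2)=0$ and $z\in K$. However, $J(z)=-2\gamma<0$ for every multiplier. ∎

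When (H2) fails, the correction in Theorem 4.2 can give the exact threshold for optimality.

**EXAMPLE 6.6** Take $T$, $\zeta$ and $\omega$ as in the last proof. Define $\phi$ by $\phi''=\omega$ and $\phi(0)=\phi'(0)=0$. Minimize
$$-\int_T\omega(t)\,[u_1+x/2+\gamma\phi(x)]\,dt$$
subject to $\dot x=\zeta(t)u_2$, $x(\pm2)=0$, $u_1\le0$ and $u_1+x-t\le0$. Let $x_0=0$ and $u_0=(\min\{0,t\},0)$. Among processes with $x=h$ on $[-1,1]$, the least cost is $I(x_0,u_0)+(1-\gamma)\phi(h)$. Thus $(x_0,u_0)$ is a solution exactly when $\gamma\le1$.

Here (H1) holds and every multiplier has $\lambda_0=1$. Choose $v_2$ so that $y=1$ on $[-1,1]$ and $y(\pm2)=0$, and put
$$v_{1k}=\epsilon_k^{-1}\big[\min\{0,t-\epsilon_ky\}-\min\{0,t\}\big].$$
Then $\varphi[t]+\epsilon_k\varphi'z_k\in\Gamma$ and $\epsilon_ky_k^0(2)=\phi(\epsilon_k)$. The limit $z$ of the $z_k$ therefore has the correction $(\omega(0)\mathbf i,0)$. Since $J(z)=-\gamma\omega(0)$, inequality (4.1) reads $\gamma\le1$.

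The next example shows that (H3) cannot be omitted from Theorem 6.2(b). It adapts the finite-dimensional examples of Arutyunov (1998) and Anitescu (2000).

**EXAMPLE 6.7** Let $u\in\mathbb R^4$ and $w=u_1+iu_2$. Minimize $\int_0^1u_3\,dt$ subject to $\dot x=u_4$, $x(0)=x(1)=0$ and
$$\operatorname{Re}\big(e^{2\pi ij/3}w^2\big)-|w|^2/4-u_3\le0\qquad(j=1,2,3).$$
The constraints imply $u_3\ge|w|^2/4$, so the zero process is a solution. It is normal, and (H1) and (H2) hold by Note 5.2. Every multiplier has $\mu_1+\mu_2+\mu_3=1$. The constant controls $v=(1,0,0,0)$ and $v=(0,1,0,0)$ give critical variations whose second variations add up to $-1$. So no multiplier serves for both.

Our last example applies Theorem 6.2 to a constraint set with a cusp.

**EXAMPLE 6.8** Minimize $\int_0^{t_1}(2u_1^2-u_2)\,dt$ subject to $\dot x=u_1$, $x(0)=x(t_1)=0$ and
$$\varphi_1=-u_2\le0,\qquad\varphi_2=u_2-x^2-u_1^2\le0.$$
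Along the zero process, the full-rank, constant rank and Mangasarian–Fromovitz conditions all fail. No other description of $\mathcal A$ satisfies the last of these, because $\mathcal A(t,0)$ has interior points arbitrarily close to the origin while its tangent cone there is a line.

On the other hand, moving $u_2$ alone proves (2.1) with $\kappa=1$, and there are no junction points. Thus (H1) and (H2) hold. Every multiplier has $p=0$, $\lambda_0=1$ and $\mu_2=1+\mu_1\ge1$, so
$$J(z)=\int_0^{t_1}\big[4v_1^2-2\mu_2(y^2+v_1^2)\big]\,dt\le2\int_0^{t_1}(\dot y^2-y^2)\,dt.$$
The variation $y=\sin(\pi t/t_1)$, $v=(\dot y,0)$ is critical. By Theorem 6.2(a), the zero process is not a solution if $t_1>\pi$. This threshold is exact, since for $t_1\le\pi$ Wirtinger's inequality gives $I\ge\int_0^{t_1}(\dot x^2-x^2)\,dt\ge0$.
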